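# A Superlinear Query Lower Bound for Deterministic Budgeted Maximization of Submodular Functions at Ratio 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function evaluations are needed to maximize a monotone submodular function near-optimally under a budget. In the value-oracle model with $n$ items of unit cost, we prove that every deterministic $(1-1/e)$-approximation makes $\Omega(n^{8/7}/\log^3 n)$ queries in the worst case. For sufficiently small $\varepsilon$ and $n\ge 4/\varepsilon^2$, the ratio $1-1/e-\varepsilon$ requires $\Omega(n\varepsilon^{-2/7}/\log^3(1/\varepsilon))$ queries. Random sampling attains these ratios in expectation with $O(n\log n)$ and $O(n\log(1/\varepsilon))$ queries, so it cannot be derandomized without a polynomial loss.

## 1 Introduction

An extractive summary is a set of sentences chosen to maximize a quality score within a length limit. Lin and Bilmes (2010) cast this task as budgeted submodular maximization, and their choice of algorithm was driven by cost. For monotone objectives the best possible ratio, $1-1/e$, was available through partial enumeration (Sviridenko, 2004), but it took $O(n^5)$ evaluations. They used a fast greedy rule with a weaker guarantee instead. This raises the question of what the optimal guarantee has to cost.

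The question is already open when all costs are one and the budget is $k$. The greedy algorithm then attains $1-1/e$, but scans the ground set $k$ times (Nemhauser et al., 1978). Deterministic threshold methods attain $1-1/e-\varepsilon$ with $O(n/\varepsilon)$ queries (Kuhnle, 2021; Li et al., 2022). Random sampling needs only $O(n\log(1/\varepsilon))$ (Mirzasoleiman et al., 2015; Buchbinder et al., 2017). To our knowledge, the lower bounds known for unit costs at these ratios are at most linear in $n$. They leave open that a few deterministic scans always suffice.

In this paper we show that they do not. For all sufficiently large $k$ and all $n\ge4k^2$, a deterministic $(1-1/e)$-approximation needs $\Omega(nk^{2/7}/\log^3k)$ queries. The algorithm may query arbitrary sets, feasible or not, and may compute without limit. We describe an adversary (Section 4), state the bounds it yields (Section 4.1), and deduce a polynomial separation between deterministic and randomized algorithms (Section 5). We do not prove that the exponent $2/7$ is tight.

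## 2 Background on Submodularity

Let $V$ be a set of $n$ items, and write $S+y$ for $S\cup\{y\}$. A function $f:2^V\to\mathbb R$ is *normalized* if $f(\emptyset)=0$, and *monotone* if $f(S+y)\ge f(S)$ for all $S$ and $y$. It is *submodular* if

$$f(S+y)+f(S+z)\ge f(S)+f(S+y+z) \tag{1}$$

for all $S$ and all distinct $y,z\notin S$. If $f$ is monotone and submodular, so is $\min\{f,c\}$ for any constant $c$.

It is convenient to work with the *gap* $g=1-f$. Define

$$D_yg(S)=g(S)-g(S+y),\qquad D_{yz}g(S)=g(S)-g(S+y)-g(S+z)+g(S+y+z).$$

Then $f$ is monotone and submodular exactly when all these differences are nonnegative. For a vector $a\in\mathbb R^V$ we write $a(S)=\sum_{e\in S}a(e)$.

## 3 Problem Setup

The budgeted problem is

$$\max_{S\subseteq V}\Big\{f(S):\sum_{e\in S}c_e\le\mathcal B\Big\}, \tag{2}$$

where $f$ is normalized, monotone and submodular. Its optimal value is denoted by $\mathrm{OPT}$. An algorithm knows $V$, the costs and the budget. It learns about $f$ only by *queries*, each of which returns the exact value of $f$ on one set. Queries may be chosen adaptively, and we count their worst-case number. The algorithm has *ratio* $\alpha$ if on every instance it returns a feasible set of value at least $\alpha\cdot\mathrm{OPT}$.

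All our instances have $c_e=1$ and $\mathcal B=k$. The lower bounds therefore apply to every deterministic algorithm for Eqn. (2). They concern general objectives given by an oracle, and not explicitly given graph objectives.

## 4 The Adversary

Fix a positive integer $J$, the number of *epochs*, and put

$$\ell=\ln k,\qquad m=\lfloor n/64\rfloor,\qquad L=4k\ell,\qquad t=\lceil100\ell\rceil,$$

$$\mu=\frac1{\ell\sqrt J},\qquad b=\frac1{\ell^7J^3},\qquad \delta=\frac{b\mu}{16},\qquad p=\frac1{\ell\, b^{3/2}},\qquad \Delta=\frac{8\ell}{p}. \tag{3}$$

Each epoch lasts $m$ queries. At the end of epoch $j$ the adversary fixes a vector $a_j\in[-1,1]^V$, which defines a *layer*

$$\psi_j(e)=\frac{1-\delta+b\,a_j(e)}{k},\qquad h_j(S)=\psi_j(S)+(j-1)\Delta. \tag{4}$$

**Algorithm 1** The adversary

1. **for** $i=1,\dots,J$ **do**
2. &emsp;**for** each of the next $m$ queries $Q$, while any remain, **do**
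3. &emsp;&emsp;**if** $|Q|>L$, answer $1-1/k$
4. &emsp;&emsp;**else** *record* $Q$ and answer $1-\max\{\hat g(Q),1/k\}$, where
$$\hat g(Q)=\Big(e^{-p[(1-\delta)|Q|/k+(i-1)\Delta]}+\sum_{j<i}e^{-ph_j(Q)}\Big)^{1/p}$$
5. &emsp;choose $a_i\in[-1,1]^V$ satisfying (A1)–(A3) below
6. &emsp;replace $a_i$ by $-a_i$ if this lowers $\sum_{e}\cosh\big((a_1(e)+\dots+a_i(e))/\sqrt J\big)$
7. **end for**

The conditions in line 5 are unaffected by a change of sign:

- **(A1)** $a_i(Q)=0$ for every $Q$ recorded in epoch $i$.
- **(A2)** $|a_i(Q)|\le\ell\sqrt L$ for every $Q$ recorded in an earlier epoch.
- **(A3)** $\|a_i\|_2^2\ge n/4$, and $a_i$ is orthogonal to $a_1,\dots,a_{i-1}$ and to the all-ones vector.

The answers imitate a gap of about $\exp(-\min_jh_j(S))$, with the minimum smoothed at scale $1/p$. An item with $a_j(e)>0$ is better than average in layer $j$. However, $m$ queries impose only $m$ linear conditions, so by (A1) the adversary can hide the current layer for a whole epoch. Once that layer is revealed, the algorithm can gain about $\Delta$ from it before the next layer takes over the minimum. A randomized algorithm escapes this argument, because the vectors cannot be fitted to queries that depend on its coins.

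The difficulty is to plant one optimal set that is consistent with all $J$ layers. Ignoring logarithms, a single set can have correlation $1/\sqrt J$ with every $a_j$. This pays for lowering all gains by a fraction $\delta\approx b/\sqrt J$. The planted items have different gains in different layers, and submodularity survives if the change between layers is spread over a width $\Delta\approx b^{3/2}$. The algorithm stays behind as long as $J\Delta<\delta$. This leads to $b\approx J^{-3}$ and $\delta\approx J^{-7/2}$, which is the source of the exponent $2/7$.

### 4.1 Analysis of the lower bound

**Theorem 1.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $n\ge4k^2$ and $J\ge1$ be integers with $J^{7/2}\le k/\ln^{10}k$. Consider a deterministic algorithm for $n$ items of unit cost and budget $k$ that makes at most $J\lfloor n/64\rfloor-2$ queries. Then there is a normalized monotone submodular $f$ on which its output $S$ satisfies*

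$$f(S)<\Big(1-\frac1e-\frac1{J^{7/2}\ln^9k}\Big)\mathrm{OPT}. \tag{5}$$

*Proof.* See Appendix. □

Taking $J$ about as large as Theorem 1 allows gives the query bounds.

**Theorem 2.** *The following hold for deterministic algorithms and unit costs, with absolute implied constants.*

*(a) For all sufficiently large budgets $k$ and all $n\ge4k^2$, ratio $1-1/e-1/k$ requires $\Omega(nk^{2/7}/\log^3k)$ queries.*

*(b) For all sufficiently large $n$, ratio $1-1/e$ requires $\Omega(n^{8/7}/\log^3n)$ queries, already for the budget $\lfloor\sqrt n/2\rfloor$.*

*(c) For all sufficiently small $\varepsilon>0$ and all $n\ge4/\varepsilon^2$, ratio $1-1/e-\varepsilon$ requires $\Omega(n\varepsilon^{-2/7}/\log^3(1/\varepsilon))$ queries, already for the budget $\lfloor1/\varepsilon\rfloor$.*

*Proof.* See Appendix. □

Parts (a) and (c) lose no factor that depends on $n$. They apply when the budget or the accuracy is fixed and the ground set grows, which is the usual regime in summarization. In particular, no deterministic acceleration of greedy can keep the ratio $1-1/e$ while using $nk^{o(1)}$ queries in the worst case.

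### 4.2 Related work

For general costs, Feldman et al. (2020) and Kulik et al. (2021) reduced Sviridenko's enumeration from triples to pairs. Ene and Nguyen (2019) obtained $1-1/e-\varepsilon$ in nearly linear time for each fixed $\varepsilon$. Baliga et al. (2026) determined the ratio of density greedy compared with the best singleton, which is about $0.42944$. A recent preprint (arXiv:2612.21633) asks for the deterministic query complexity of the ratio $1-1/e$ with general costs. It reports faster algorithms and a lower bound for that setting. We have not compared that bound quantitatively with ours, which needs no costs.

For unit costs, Nemhauser and Wolsey (1978) proved that superlinearly many queries are needed to *improve* on the greedy ratio. At ratios up to $1-1/e$, Kuhnle (2021), Li et al. (2022) and Peng and Rubinstein (2025) proved lower bounds that reach $\tilde\Omega(n)$. Lower bounds on parallel rounds are also known (Balkanski and Singer, 2018), including bounds polynomial in $1/\varepsilon$ (Li et al., 2020). These cannot simply be multiplied by $n$: they hold for randomized algorithms, which need only $O(n\log(1/\varepsilon))$ queries in total.

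Our proof uses several earlier ideas.

- Revealing shifted linear functions one at a time is the resisting-oracle method of convex optimization (Nemirovski and Yudin, 1983). Layered submodular instances appear in the parallel lower bounds above.
- Planting an optimal set that stays invisible until a query contains many of its items goes back to Nemhauser and Wolsey (1978).
- Perturbing an instance orthogonally to the queries is a familiar device; see Graur et al. (2020).
- Our bounded perturbations come from the partial coloring lemma of Lovett and Meka (2015).

What we add is a construction in which every layer costs $\Omega(n)$ queries, all layers share one ground set, and one planted set is good for all of them.

## 5 Comparison with Randomized Algorithms

For a parameter $\eta$, stochastic greedy examines about $(n/k)\ln(1/\eta)$ random items in each of its $k$ steps. Each step multiplies the expected distance to $\mathrm{OPT}$ by at most $1-(1-\eta)/k$ (Mirzasoleiman et al., 2015). Take $\eta=1/(4k)$. Since $1-x\le e^{-x-x^2/2}$ for $0\le x\le 1$,

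$$\Big(1-\frac{1-\eta}{k}\Big)^k\le\exp\Big(-(1-\eta)-\frac{(1-\eta)^2}{2k}\Big)\le\frac1e.$$

So $O(n\log k)$ queries give ratio $1-1/e$ in expectation. Table 1 sets this beside Theorem 2.

**Table 1:** Query bounds for unit costs. The lower bounds hold in the ranges stated in Theorem 2.

| | Ratio $1-1/e$ | Ratio $1-1/e-\varepsilon$ |
|---|---|---|
| Randomized, in expectation | $O(n\log k)$ | $O(n\log(1/\varepsilon))$ |
| Deterministic upper bound | $O(nk)$ | $O(n/\varepsilon)$ |
| **Deterministic lower bound** | $\Omega(nk^{2/7}/\log^3k)$ | $\Omega(n\varepsilon^{-2/7}/\log^3(1/\varepsilon))$ |

The dependence on $1/\varepsilon$ is thus logarithmic with randomness and polynomial without it.

Theorem 2 also bounds the amount of randomness needed. Suppose an algorithm uses at most $r$ random bits and $q$ queries, and has expected ratio $1-1/e$. Trying every seed and keeping the best output is deterministic and takes at most $2^r(q+1)$ queries. Hence $q=n\log^{O(1)}n$ forces $r\ge(1/7-o(1))\log_2n$.

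The true deterministic exponent of $k$, and of $1/\varepsilon$, lies between $2/7$ and $1$. We leave it open.

## 6 Appendix

Assume the hypotheses of Theorem 1. We take $k_0$ large enough for the numerical inequalities below, and its choice does not depend on $n$ or $J$. From Eqn. (3) and $J^{7/2}\le k/\ell^{10}$ we have $J\le k$, $kb\ge1$, and

$$\delta\le b\le\ell^{-7},\qquad p\ge J,\qquad pb^2\le\ell^{-4},\qquad p^2b^3=\ell^{-2}, \tag{6}$$

$$J\Delta=\frac{128\,\delta}{\sqrt\ell}\le\frac\delta2,\qquad k\delta\ge\frac{\ell^2}{16}\ge2(t+2),\qquad \frac bk\,\ell\sqrt L\le\frac\Delta2. \tag{7}$$

Every $\psi_j(e)$ lies in $[(1-2b)/k,\,(1+b)/k]$.

We may assume that the algorithm returns a feasible set within its query limit whatever answers it receives. Otherwise we make it return $\emptyset$, which changes nothing on genuine instances. At the price of two more queries, we may also assume that it first queries $\emptyset$, that it queries its output, and that it never repeats a query. All its queries then fit into the $J$ epochs.

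**Lemma 1** (Lovett and Meka, 2015). *Let $v_1,\dots,v_M\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_M\ge0$ satisfy $\sum_re^{-\lambda_r^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has $|\langle x,v_r\rangle|\le\lambda_r\|v_r\|_2$ for all $r$, and $|x_e|\ge3/4$ for at least $n/2$ coordinates $e$.*

**Lemma 2.** *The vector in line 5 of Algorithm 1 always exists.*

*Proof.* Apply Lemma 1 with threshold $0$ for the indicator vectors of the sets recorded in epoch $i$, for the all-ones vector, and for $a_1,\dots,a_{i-1}$. These contribute at most $m+J\le n/32$ to the sum. Use threshold $\ell$ for the indicator vectors of the sets recorded earlier. These contribute at most $Jm\,e^{-\ell^2/16}\le m\le n/64$. The resulting vector has squared norm at least $9n/32$, so it satisfies (A1)–(A3). □

From now on the interaction is over, and all recorded sets and all vectors $a_j$ are fixed. We first choose the set to be planted.

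**Lemma 3.** *There is a set $O\subseteq V$ of size $k$ such that $\psi_j(O)\ge1+\delta$ for every $j$, and $|O\cap Q|\le t$ for every recorded $Q$.*

*Proof.* Let $X_e=\sum_ja_j(e)$. The average of $\cosh(x+y)$ and $\cosh(x-y)$ is $\cosh x\cosh y$, and $\cosh y\le e^{y^2/2}$. Line 6 therefore ensures that

$$\sum_e\cosh(X_e/\sqrt J)\le n\,e^{1/2}.$$

Call $e$ *bad* if $|\mu X_e|>1$. A bad item contributes more than $\cosh\ell\ge k/2$ to this sum, so there are at most $4n/k$ bad items.

By (A3),

$$\sum_e(1+\mu X_e)=n,\qquad \sum_e(1+\mu X_e)\,a_j(e)=\mu\|a_j\|_2^2\ge\frac{\mu n}4.$$

We always have $|1+\mu X_e|\le2\sqrt J$. Dropping the bad items thus changes each sum by at most $8n\sqrt J/k\le\mu n/20$. Let $\rho$ be the probability distribution proportional to $1+\mu X_e$ on the remaining items. Then

$$\max_e\rho(e)\le3/n,\qquad \mathbb E_{e\sim\rho}\,a_j(e)\ge\mu/6\quad\text{for all }j.$$

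Draw $k$ items independently from $\rho$, and consider three bad events.

- Two draws coincide. This has probability at most $3k^2/(2n)\le3/8$.
- For some $j$, the sum of $a_j$ over the draws is below $k\mu/8$. By Hoeffding's inequality this has probability at most $J\exp(-k\mu^2/1152)$. Since $k\mu^2\ge\ell^8$, this tends to zero as $k$ grows.
- Some recorded set receives at least $t$ draws. For one set the probability is at most $\binom kt(3L/n)^t\le(k^2/(3n))^t\le3^{-t}k^2/n$. There are at most $kn$ recorded sets, so the total is at most $k^33^{-t}$, which also tends to zero.

Some outcome avoids all three events. Its set $O$ of draws satisfies $\psi_j(O)\ge1-\delta+b\mu/8=1+\delta$ for every $j$. □

Extend $h_j$ affinely to $\mathbb R^V$, identify sets with their indicator vectors, and define

$$Z(x)=\sum_je^{-ph_j(x)},\qquad \Phi(x)=Z(x)^{1/p},\qquad \pi_j(x)=\frac{e^{-ph_j(x)}}{Z(x)}.$$

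The weights $\pi_j$ form a probability distribution on the layers. The next lemma shows that $\Phi$ keeps its curvature when the layers are slightly reweighted.

**Lemma 4.** *Let $w_1,\dots,w_J\in[1-4b,1+4b]$ and $u(x)=\Phi(x)\sum_j\pi_j(x)w_j$. For every set $T$ and all distinct $y,z\notin T$,*

$$D_yu(T)\ge0.9\,u(T)/k,\qquad D_{yz}u(T)\ge0.9\,u(T)/k^2.$$

*Proof.* Put $W(x)=\sum_jw_je^{-ph_j(x)}$, so that

$$\ln u=\tfrac1p\ln Z+\ln W-\ln Z.$$

At a given $x$, let $\mathbb E$ and $\mathrm{Cov}$ refer to an index $j$ drawn from $\pi$. Let $\mathbb E'$ and $\mathrm{Cov}'$ refer to the distribution $\pi'$ proportional to $w_j\pi_j$. Differentiating gives

$$\partial_y\ln u=-\mathbb E\,\psi_j(y)-\frac{pb}k\big(\mathbb E'a_j(y)-\mathbb E\,a_j(y)\big),$$

$$\partial_y\partial_z\ln u=\frac{pb^2}{k^2}\,\mathrm{Cov}+\frac{p^2b^2}{k^2}\big(\mathrm{Cov}'-\mathrm{Cov}\big),$$

where both covariances are between $a_j(y)$ and $a_j(z)$.

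We have $\|\pi'-\pi\|_1\le8b/(1-4b)\le9b$ and $|a_j(e)|\le1$. Hence the two expectations differ by at most $9b$, and the two covariances by at most $27b$. By Eqn. (6),

$$\Big|\partial_y\ln u+\frac1k\Big|\le\frac{2b+9pb^2}k\le\frac{0.01}k,\qquad |\partial_y\partial_z\ln u|\le\frac{pb^2+27p^2b^3}{k^2}\le\frac{0.01}{k^2}.$$

It follows that $-\partial_yu\ge0.99\,u/k$ and

$$\partial_y\partial_zu=u\,\big(\partial_y\ln u\;\partial_z\ln u+\partial_y\partial_z\ln u\big)\ge0.97\,u/k^2.$$

On the unit square at $T$ in the directions $y$ and $z$, we have $u\ge e^{-2.02/k}u(T)\ge0.99\,u(T)$. Integrating along an edge and over the square proves the two claims. □

We now plant $O$. For each layer, define a function on $[0,\psi_j(O)]$ by

$$\Gamma_j(s)=\begin{cases}e^{-s},&s\le\delta,\\[4pt] e^{-\delta}\,\dfrac{\psi_j(O)-s}{\psi_j(O)-\delta},&s\ge\delta.\end{cases}$$

Since $1\le\psi_j(O)-\delta\le1+b$, this function is convex and its slopes lie in $[-1,-(1-2b)]$. For $A\subseteq O$ let $\gamma_j(A)=\Gamma_j(\psi_j(A))$. Then $\gamma_j(A)\le1$ and $\gamma_j(O)=0$. For $o\in O\setminus A$,

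$$k\,D_o\gamma_j(A)\in[1-4b,\,1+b]. \tag{8}$$

Summing Eqn. (8) along a chain from $A$ to $O$ shows that, for $A\ne O$,

$$\frac{k\,\gamma_j(A)}{k-|A|}\in[1-4b,\,1+b]. \tag{9}$$

For $S\subseteq V$ write $T=S\setminus O$ and $A=S\cap O$, and set

$$g_0(S)=\Phi(T)\sum_j\pi_j(T)\,\gamma_j(A). \tag{10}$$

Note that $0\le g_0(S)\le\Phi(T)$ and $g_0(O)=0$.

**Lemma 5.** *All differences $D_yg_0(S)$ and $D_{yz}g_0(S)$ are nonnegative. If $|S\cap O|\le t$, then moreover*

$$D_yg_0(S)\ge\frac{g_0(S)}{2k},\qquad D_{yz}g_0(S)\ge\frac{g_0(S)}{2k^2}. \tag{11}$$

*Proof.* We distinguish three cases for the added items.

*Case 1: they lie outside $O$.* If $A=O$, all the values involved are zero. Otherwise, by Eqn. (9), $g_0$ as a function of $T$ equals $(k-|A|)/k$ times a function $u$ of the form in Lemma 4. That lemma gives both inequalities in Eqn. (11).

*Case 2: $y\in O$ and $z\notin O$.* By Eqn. (8), $D_yg_0(S)=u(T)/k$, where $u$ is as in Lemma 4 with $w_j=kD_y\gamma_j(A)$. We have $u(T)\ge(1-4b)\Phi(T)\ge0.99\,g_0(S)$, which gives the first inequality for every $y\in O$. Also $D_{yz}g_0(S)=D_zu(T)/k\ge0.9\,u(T)/k^2$, which gives the second.

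*Case 3: $y,z\in O$.* Convexity of $\Gamma_j$ gives $D_{yz}\gamma_j(A)\ge0$. If $|A|\le t$, then $\psi_j(A+y+z)\le2(t+2)/k\le\delta$ by Eqn. (7). In that case

$$D_{yz}\gamma_j(A)=\gamma_j(A)\big(1-e^{-\psi_j(y)}\big)\big(1-e^{-\psi_j(z)}\big)\ge\frac{\gamma_j(A)}{2k^2}.$$

Multiplying by $\Phi(T)\pi_j(T)$ and summing over $j$ completes the case. □

The function $g_0$ agrees with the adversary's values up to an error smaller than the margin in Eqn. (11).

**Lemma 6.** *Every recorded $Q$ satisfies $|\hat g(Q)-g_0(Q)|\le g_0(Q)/(10k^2)$.*

*Proof.* Suppose $Q$ was recorded in epoch $i$. By (A1),

$$h_i(Q)=(1-\delta)|Q|/k+(i-1)\Delta, \tag{12}$$

and so $\hat g(Q)^p=\sum_{j\le i}e^{-ph_j(Q)}$. For $j>i$, (A2) and Eqn. (7) give

$$h_j(Q)-h_i(Q)=(j-i)\Delta+\frac bk\,a_j(Q)\ge\frac\Delta2.$$

Therefore

$$1\le\Phi(Q)/\hat g(Q)\le\big(1+Je^{-p\Delta/2}\big)^{1/p}\le1+k^{-3}. \tag{13}$$

Next put $T=Q\setminus O$ and $A=Q\cap O$. Lemma 3 gives $|A|\le t$, so $\psi_j(A)\le\delta$ for all $j$. With $j$ drawn from $\pi(T)$,

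$$\Phi(Q)=\Phi(T)\big(\mathbb E\,e^{-p\psi_j(A)}\big)^{1/p},\qquad g_0(Q)=\Phi(T)\,\mathbb E\,e^{-\psi_j(A)}.$$

The random variable $\psi_j(A)$ lies in an interval of length $2tb/k$. By Jensen's inequality and Hoeffding's lemma, for every $s>0$,

$$0\le\frac1s\ln\mathbb E\,e^{-s\psi_j(A)}+\mathbb E\,\psi_j(A)\le\frac{s\,t^2b^2}{2k^2}.$$

Using this with $s=1$ and $s=p$ gives

$$\big|\ln\big(\Phi(Q)/g_0(Q)\big)\big|\le\frac{pb^2t^2}{2k^2}=O(\ell^{-2}k^{-2}).$$

Together with Eqn. (13), this proves the lemma. □

We can now prove Theorem 1.

*Proof.* Let $g(Q)=\hat g(Q)$ on recorded sets and $g(S)=g_0(S)$ on all other sets. Define

$$f(S)=1-\max\{g(S),1/k\}.$$

*The function is admissible.* A difference $D_yg(S)$ or $D_{yz}g(S)$ that involves no recorded set is nonnegative by Lemma 5. If it involves a recorded set, then $S$ is contained in that set, so $|S\cap O|\le t$ and Eqn. (11) applies. Since $g_0$ is nonincreasing, Lemma 6 shows that each of the at most four terms has changed by at most $g_0(S)/(10k^2)$. The difference therefore remains nonnegative. Thus $1-g$ is monotone and submodular, and so is its truncation $f$. The empty set was recorded in epoch 1 with $\hat g(\emptyset)=1$, so $f(\emptyset)=0$.

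*The function matches every answer.* On recorded sets this holds by definition. If $|Q|>L$, then $|Q\setminus O|\ge L-k$, and every $\psi_j(e)$ is at least $1/(2k)$. Hence

$$g(Q)\le\Phi(Q\setminus O)\le J^{1/p}e^{-(L-k)/(2k)}\le2e^{1/2}k^{-2}\le1/k.$$

So $f(Q)=1-1/k$, as answered. Because the algorithm is deterministic, its run on $f$ is exactly its run against Algorithm 1.

*The output is poor.* The set $O$ is not recorded, since $k>t$. Thus $g(O)=0$ and $\mathrm{OPT}=1-1/k$. The output $S$ has size at most $k$ and was recorded in some epoch $i$. By Eqns. (12) and (7),

$$g(S)\ge e^{-h_i(S)}\ge e^{-(1-\delta)-J\Delta}\ge e^{-1+\delta/2}\ge\frac1e+\frac\delta{2e}.$$

Eqn. (7) also gives $1/k\le\delta/100$. Consequently

$$\frac{f(S)}{\mathrm{OPT}}\le f(S)+\frac1k\le1-\frac1e-\frac\delta{2e}+\frac\delta{100}\le1-\frac1e-\frac\delta6.$$

Finally, $\delta/6=1/(96\,\ell^8J^{7/2})>1/(\ell^9J^{7/2})$, which proves Eqn. (5). □

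It remains to prove Theorem 2.

*Proof.* For (a), take $J=\lfloor k^{2/7}/\ell^3\rfloor$, which is positive for large $k$. Then $J^{7/2}\le k/\ell^{10}$, so Theorem 1 applies, and the loss in Eqn. (5) is at least $1/k$. An algorithm with ratio $1-1/e-1/k$ must therefore make more than

$$J\lfloor n/64\rfloor-2=\Omega(nk^{2/7}/\log^3k)$$

queries. Part (b) is the case $k=\lfloor\sqrt n/2\rfloor$. Part (c) is the case $k=\lfloor1/\varepsilon\rfloor$, for which $\varepsilon\le1/k$ and $n\ge4k^2$. □

## References

arXiv:2612.21633. 2026. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. Preprint.

K. Baliga, A. Xie, and A. Byju. 2026. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly β* ≈ 0.42944. arXiv:2611.13575.

E. Balkanski and Y. Singer. 2018. The adaptive complexity of maximizing a submodular function. In *Proc. of STOC*.

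N. Buchbinder, M. Feldman, and R. Schwartz. 2017. Comparing apples and oranges: Query trade-off in submodular maximization. *Mathematics of Operations Research*, 42(2).

A. Ene and H. L. Nguyen. 2019. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *Proc. of ICALP*.

M. Feldman, Z. Nutov, and E. Shoham. 2020. Practical budgeted submodular maximization. arXiv:2007.04937.

A. Graur, T. Pollner, V. Ramaswamy, and S. M. Weinberg. 2020. New query lower bounds for submodular function minimization. In *Proc. of ITCS*.

A. Kuhnle. 2021. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *Proc. of AISTATS*.

A. Kulik, R. Schwartz, and H. Shachnai. 2021. A refined analysis of submodular greedy. arXiv:2102.12879.

W. Li, M. Feldman, E. Kazemi, and A. Karbasi. 2022. Submodular maximization in clean linear time. In *Proc. of NeurIPS*.

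W. Li, P. Liu, and J. Vondrák. 2020. A polynomial lower bound on adaptive complexity of submodular maximization. In *Proc. of STOC*.

H. Lin and J. Bilmes. 2010. Multi-document summarization via budgeted maximization of submodular functions. In *Proc. of NAACL-HLT*.

S. Lovett and R. Meka. 2015. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5).

B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. 2015. Lazier than lazy greedy. In *Proc. of AAAI*.

G. L. Nemhauser and L. A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3).

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14(1).

A. S. Nemirovski and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

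B. Peng and A. Rubinstein. 2025. A near linear query lower bound for submodular maximization. In *Proc. of ICML*.

M. Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1).
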